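\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cond}{\sc Condition}

\def\Rb{\mathbb R}\def\Eb{\mathbb E}\def\Pb{\mathbb P}\def\Bb{\mathbb B}\def\Sb{\mathbb S}
\def\Ec{\mathcal E}\def\Fc{\mathcal F}\def\Gc{\mathcal G}\def\Lc{\mathcal L}\def\Mc{\mathcal M}\def\Rc{\mathcal R}
\def\X{\mathbf X}\def\Z{\mathbf Z}\def\U{\mathbf U}\def\uu{\mathbf u}\def\1{\mathbf 1}
\def\bal{\boldsymbol\alpha}\def\bla{\boldsymbol\lambda}\def\eps{\varepsilon}
\def\weakly{\stackrel{w}{\longrightarrow}}

\title{Conditional empirical copulas indexed by all Borel sets\\ and optimally selected dependence measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conditional dependence measures when the conditioning event, or a whole partition, is the best one among all Borel candidates with given probabilities. This class is not Glivenko--Cantelli. We prove that the optimized measure nevertheless has a limiting law at the rate $\sqrt n$, in any dimension and for any copula with connected support. If the optimum is unique, the limit is centered Gaussian and the exchangeable bootstrap is valid. This is the case for Kendall's tau under total positivity, where a linear program computes the optimum up to $o_P(n^{-1/2})$. We also treat rare events. For any bivariate copula with a continuous density, the largest Kendall's tau of $k$ observations out of $n$ is $1-\{2/3+o_P(1)\}k/(J^2n)$ whenever $\sqrt n\ll k\ll n$, where $J$ is the constant that governs longest increasing subsequences.
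\end{abstract}

\noindent{\bf MSC 2020:} Primary: 62G20, 62H20; Secondary: 60F05, 62G09.

\section{Introduction}

Let $\X\in\Rb^p$ be a random vector with continuous margins, and let $\Z\in\Rb^q$ be a vector of covariates, possibly $\X$ itself. For a Borel set $A$ with $p_A:=\Pb(\Z\in A)>0$, the copula $C(\cdot|A)$ of $\X$ given $(\Z\in A)$ describes dependence within a market regime or a stress scenario. It is summarized by measures of the form
\begin{equation}
\rho_{K,K'}(A)=\int\psi(\uu)\,C_K(\uu_K|A)\,C_{K'}(d\uu_{K'}|A)\,d\uu_{I\setminus K'},
\label{rho}
\end{equation}
where $K,K'\subset I:=\{1,\dots,p\}$ index margins of the copula. Kendall's tau, Spearman's rho and their usual multivariate versions are affine functions of such quantities, with $\psi=1$.

\medskip
Derumigny and Fermanian~\cite{DF} introduced this family. They proved the asymptotic normality of its estimators and the validity of the bootstrap for finitely many events fixed beforehand, under the differentiability condition of~\cite{Segers}. The journal version of their paper also allows certain infinite families and estimated events. In practice one searches for the events. Thus~\cite{DF} ends with the problem of finding partitions whose cells have the most dissimilar dependence structures, and~\cite{DFM} grows trees for this purpose.

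\medskip
We study the end point of any such search, in which every Borel set is admitted. The resulting optimum has two meanings. When $\Z=\X$, it estimates the most extreme dependence that a scenario of given probability can display. When $\Z$ is any atomless covariate, every subsample has the form $\{i:\Z_i\in A\}$, so the optimum is the exact bound on what a data-driven choice of events can produce. Such a bound matters because conditioning distorts dependence by itself, as is well known in the study of contagion~\cite{FR}.

\medskip
The usual route to a limit theorem is closed. The process indexed by all Borel sets does not even obey a uniform law of large numbers. The criteria are neither convex nor concave, and the competing conditional copulas need not be differentiable. The closest results known to us come from other fields. For general bounded kernels, optimal partition values are consistently estimated from samples~\cite{BCLSV}, with an error bound of order $n^{-1/4}$, up to a logarithm, in problems of maximum cut type~\cite{AFKK}. Limit laws are known for linear criteria, that is, for semi-discrete optimal transport~\cite{dBGL}. They are also known for the semi-discrete Gromov--Wasserstein distance~\cite{RGK}, through a reduction to a finite-dimensional family of linear problems. Rank kernels have infinite rank, and this reduction does not apply to them. As in~\cite{Shapiro,RGK}, we differentiate an optimal value. The new ingredient is a minimax argument that carries an optimizer from one probability measure to another while controlling its gradient.

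\medskip
The paper has three parts. Section~\ref{sec:all} shows that the set of all conditional empirical copulas converges at the rate $n^{-1/2}$, and gives our main result, the limiting law of optimized dependence measures (Theorem~\ref{thm:main}). Section~\ref{sec:boot} validates the exchangeable bootstrap. Section~\ref{sec:tau} deals with Kendall's tau. It gives asymptotic normality and a polynomial-time algorithm under total positivity, and the first-order behavior for rare events down to the critical subsample size $\sqrt n$ (Theorem~\ref{thm:rare}). Observations are i.i.d.\ throughout.

\section{Weak convergence of dependence measures optimized over all subsets}
\label{sec:all}

\subsection{The set of all conditional copulas}

All our statistics depend on ranks only. We therefore replace $\X$ by $\U:=(F_1(X_1),\dots,F_p(X_p))$. Let $P$ be the law of $\U$, let $P_n$ be the empirical measure of $\U_1,\dots,\U_n$, and write $Qg:=\int g\,dQ$.

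\medskip
Fix $m\ge2$ and a probability vector $\bal=(\alpha_1,\dots,\alpha_m)$. A partition $A_1,\dots,A_m$ with $p_{A_j}=\alpha_j$ defines a label, equal to $j$ when $\Z\in A_j$. The copulas $C(\cdot|A_j)$ are determined by the joint law of the label and $\U$ on $\Sb:=\{1,\dots,m\}\times[0,1]^p$. A single event corresponds to $m=2$. For a probability measure $Q$ on $[0,1]^p$, let $\Pi(Q)$ be the set of laws on $\Sb$ with margins $\bal$ and $Q$. When $m=2$, its elements correspond to the trimmings of $Q$ in the sense of~\cite{trim}.

\medskip
A box is a product of intervals of any type. Let $\Rc$ be the class of indicators of the sets $\{j\}\times R$, with $R$ a box, and put $\|\nu-\nu'\|:=\sup_{f\in\Rc}|\nu f-\nu'f|$. As the covariate and the partition vary, the joint law above ranges over $\Pi(P)$. The laws obtained with $\Z=\X$ are dense in $\Pi(P)$, since each cell of a fine grid can be split in any prescribed proportions.

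\medskip
For $M\ge1$, let $\Fc_M$ be the sup-norm closure of the set of finite sums $\sum t_if_i$ with $f_i\in\Rc$ and $\sum|t_i|\le M$. Set $\Lambda:=\{\bla\in[0,2M]^m:\min_j\lambda_j=0\}$ and
$$
\phi^{\bla}(\uu):=\max_j\{\phi(j,\uu)-\lambda_j\},\qquad
\Gc:=\{\phi^{\bla}:\phi\in\Fc_M,\ \bla\in\Lambda\}.
$$
Finally, put $\Delta(Q,Q'):=\sup_{g\in\Gc}|Qg-Q'g|$ and $\Delta_n:=\Delta(P_n,P)$.

\begin{thm}
\label{thm:range}
The following statements hold for every copula.
\begin{enumerate}
\item[(a)] For all $\bal$, $Q$ and $Q'$, the Hausdorff distance between $\Pi(Q)$ and $\Pi(Q')$ is at most $\Delta(Q,Q')$.
\item[(b)] The class $\Gc$ is $P$-Donsker, and $\Eb\Delta_n\le c_0/\sqrt n$, where $c_0$ depends only on $(p,m,M)$.
\item[(c)] Almost surely, for every $k\le n$, the set of empirical copulas of all subsamples of size $k$ and the set of all copulas $C(\cdot|A)$ with $p_A=k/n$ are at Hausdorff distance at most $\{(p+1)n\Delta_n+p\}/k$ in sup-norm.
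\end{enumerate}
\end{thm}

The proof is in Section~\ref{pf:range}. Thus the empirical copula of $k$ observations, however they were selected, is within $O_P(\sqrt n/k)$ of a true conditional copula with the same conditioning probability. The corresponding event need not be the one used for the selection. The range of the set-indexed process converges, although the process itself does not.

\subsection{Optimal partitions}

From now on, $\alpha_j>0$ for every $j$. A \emph{rank polynomial} is a map $\nu\mapsto\int h\,d\nu^{\otimes r}$, where $h:\Sb^r\to\Rb$ depends only on the $r$ labels and on the signs of the coordinatewise differences between the $r$ points. A \emph{criterion} $\Phi$ is a twice continuously differentiable function of finitely many rank polynomials.

\medskip
If $\psi$ is a polynomial, then $\rho_{K,K'}(A_j)$ is a rank polynomial. To see this, take $\psi(\uu)=\prod_lu_l^{d_l}$ and consider independent draws from the $j$-th cell. Build a point $\mathbf y$ whose coordinates in $K'$ come from one draw and whose other coordinates come from separate draws. Then~\eqref{rho} is the probability that a further draw is below $\mathbf y$ in the coordinates $K$ and that, for each $l$, $d_l$ further draws are below $\mathbf y$ in coordinate $l$. At an empirical measure, this expression is the estimator of~\cite{DF}, up to the error of a Riemann sum, which is $O(1/n)$ for the cell sizes used below. In particular, the heterogeneity index $\sum_j\{\rho_{K,K'}(A_1)-\rho_{K,K'}(A_j)\}^2$ of~\cite{DF} is a criterion.

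\medskip
The gradient of a rank polynomial at $\nu$ is
$$
\phi_\nu(z):=\sum_{i=1}^r\int h(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_r)\prod_{l\ne i}\nu(dz_l),
$$
and that of a criterion is given by the chain rule. There are constants $M\ge2$ and $L>0$ such that, for all laws $\nu,\nu'$ on $\Sb$,
\begin{equation}
\begin{gathered}
\phi_\nu\in\Fc_{M-1},\qquad \|\phi_\nu-\phi_{\nu'}\|_\infty\le L\|\nu-\nu'\|,\\
\Phi(\nu')-\Phi(\nu)=(\nu'-\nu)\bar\phi,\quad\text{where }\ \bar\phi:=\int_0^1\phi_{\nu+t(\nu'-\nu)}\,dt\in\Fc_M.
\end{gathered}
\label{grad}
\end{equation}
Indeed, when all arguments but one are frozen, $h$ is a linear combination of a bounded number of elements of $\Rc$, with bounded coefficients. This gives the Lipschitz bound, by changing one factor at a time. It also gives $\phi_\nu\in\Fc_{M-1}$ for finitely supported $\nu$, and then for all $\nu$ by approximation. The last line is the fundamental theorem of calculus. We define $\Gc$ with this value of $M$. Note also that $\phi_\nu(j,\cdot)$ is continuous when $\nu\in\Pi(P)$, because the margins of $P$ have no atoms.

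\medskip
Put $V(Q):=\max_{\nu\in\Pi(Q)}\Phi(\nu)$, and let $\Mc$ be the set of maximizers for $Q=P$. Choose integers $n_j$ with sum $n$ and $|n_j-n\alpha_j|\le1$. Our statistic is
$$
\hat V_n:=\max_{j_1,\dots,j_n}\Phi\Big(\frac1n\sum_{i=1}^n\delta_{(j_i,\U_i)}\Big),
$$
where the maximum is over all labelings of the sample that use the label $j$ exactly $n_j$ times.

\begin{cond}
\label{cond:conn}
The support of $P$ is connected.
\end{cond}

No density or partial derivative is required. Under this condition we show that, for each $\nu\in\Mc$, the map $\bla\mapsto P\phi_\nu^{\bla}+\langle\bal,\bla\rangle$ has a unique minimizer $\bla(\nu)$ in $\Lambda$. Set $g_\nu:=\phi_\nu^{\bla(\nu)}$, and let $\Bb$ be the $P$-Brownian bridge on $\Gc$.

\begin{thm}
\label{thm:main}
Let $\Phi$ be a criterion.
\begin{enumerate}
\item[(a)] For every copula, $|\hat V_n-V(P)|\le\Delta_n+c_1/n$ a.s., where $c_1$ depends only on $\Phi$ and $m$.
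\item[(b)] Under Condition~\ref{cond:conn},
$$
\sqrt n\{\hat V_n-V(P)\}=\sup_{\nu\in\Mc}\sqrt n(P_n-P)g_\nu+o_P(1)\ \weakly\ \sup_{\nu\in\Mc}\Bb(g_\nu).
$$
If $\Mc=\{\nu\}$, the limit is $\mathcal N\big(0,\mathrm{Var}\,g_\nu(\U)\big)$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{pf:main}. When the optimum is unique, a search among exponentially many partitions therefore creates no bias at the scale $n^{-1/2}$. The expansion holds jointly for several criteria, so it also covers their maxima, such as $\max_j|\rho_{K,K'}(A_1)-\rho_{K,K'}(A_j)|$.

\medskip
As an example, take $p=2$, independent components, and the splitting criterion $\tau(A)-\tau(A^c)$ with $p_A=1/2$, where $\tau(A)$ is the conditional Kendall's tau. Write $S_l:=2U_l-1$. On $\Pi(P)$, the criterion equals $4\Eb[\{2\cdot\1(\Z\in A)-1\}S_1S_2]$. The unique optimal event is $(S_1S_2>0)$, and $V(P)=1$. One finds $g_\nu(\U)=4|S_1S_2|+4(1-|S_1|)(1-|S_2|)$, so that $\sqrt n(\hat V_n-1)\weakly\mathcal N(0,4/9)$. An unrestricted split along an irrelevant atomless covariate thus separates the two Kendall's taus by about one.

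\section{Bootstrap approximations}
\label{sec:boot}

The function $g_\nu$ is rarely explicit, but resampling avoids its calculation.

\begin{cond}
\label{cond:w}
The weights $W_{n,1},\dots,W_{n,n}$ are nonnegative, exchangeable, independent of the sample, and sum to $n$. Moreover, $\sup_n\int_0^\infty\Pb(|W_{n,1}-1|>t)^{1/2}dt<\infty$, $\Eb\max_i|W_{n,i}-1|=o(\sqrt n)$, and $n^{-1}\sum_i(W_{n,i}-1)^2\to1$ in probability.
\end{cond}

Put $P_n^*:=n^{-1}\sum_iW_{n,i}\delta_{\U_i}$. The value $V(P_n^*)$ depends only on the ranks and the weights.

\begin{thm}
\label{thm:boot}
Assume Conditions~\ref{cond:conn} and~\ref{cond:w}, and that $\Mc=\{\nu\}$. Then the conditional law of $\sqrt n\{V(P_n^*)-\hat V_n\}$ given the sample converges weakly, in probability, to $\mathcal N\big(0,\mathrm{Var}\,g_\nu(\U)\big)$.
\end{thm}

\begin{proof}
Since $\Gc$ is a bounded Donsker class, $\sqrt n(P_n^*-P_n)$ converges conditionally to $\Bb$ in $\ell^\infty(\Gc)$, in probability~\cite[Theorem 3.6.13]{VW}. By~\eqref{deriv} below, $V$ is Hadamard differentiable at $P$, tangentially to a subspace that contains the paths of $\Bb$, with derivative $H\mapsto H(g_\nu)$. Apply the delta method for the bootstrap~\cite[Theorem 3.9.11]{VW}, and use $\hat V_n=V(P_n)+O(1/n)$, which is proved in Section~\ref{pf:main}.
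\end{proof}

Without uniqueness, Theorem~\ref{thm:main} still justifies subsampling, which needs only the existence of a limiting law~\cite{PR}.

\section{Application to Kendall's tau}
\label{sec:tau}

Let $p=2$. For a finite measure $\mu$ on $[0,1]^2$, with mass $|\mu|$, set
$$
\Gamma(\mu):=\iint\1(u<u',\,v>v')\,\mu(du,dv)\,\mu(du',dv'),\qquad
\gamma(\alpha):=\min_{\mu\le P,\ |\mu|=\alpha}\Gamma(\mu).
$$
The function $\gamma$ is nondecreasing and continuous on $[0,1]$. The largest value of $\tau(A)$ with $p_A=\alpha$ is $\tau^+(\alpha)=1-4\gamma(\alpha)/\alpha^2$. If $e(S)$ is the number of discordant pairs in a subsample $S$, its empirical version is
$$
\hat\tau_n^+(k):=1-\frac{4e_n(k)}{k(k-1)},\qquad e_n(k):=\min_{|S|=k}e(S).
$$

\subsection{Events with a fixed probability}

Two difficulties remain before Theorem~\ref{thm:main} can be used. Normality requires a nonconvex problem to have a unique solution, and $e_n(k)$ is a minimum over exponentially many subsamples. Total positivity removes both.

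\begin{cond}
\label{cond:tp}
$P$ has a positive density $c$ on $(0,1)^2$, and $c(u,v)c(u',v')\ge c(u,v')c(u',v)$ whenever $u\le u'$ and $v\le v'$.
\end{cond}

This holds for the Gaussian, Clayton, Frank and Gumbel copulas with nonnegative dependence~\cite{Joe}. As in~\cite{DF}, write $U_l^A:=F_l(X_l|\Z\in A)$. This variable is defined whether or not $\Z\in A$.

\begin{thm}
\label{thm:band}
Assume Condition~\ref{cond:tp} and let $\alpha\in(0,1)$. Up to null sets, exactly one event of probability $\alpha$ maximizes $\tau(A)$. It is the only event of probability $\alpha$ such that, for some $t>0$,
\begin{equation}
(\Z\in A)=\big(|U_1^A-U_2^A|<t\big)\quad\text{a.s.}
\label{caliper}
\end{equation}
The function $\gamma$ is strictly convex and continuously differentiable on $(0,1)$, with $\gamma'(\alpha)=\alpha t$.
\end{thm}

The proof is in Section~\ref{pf:band}. For $c=1$, the problem is a continuous analogue of minimizing the number of comparable pairs in a subset of a grid, studied in~\cite{NSS,BPW}.

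\medskip
Write $i\prec j$ if $X_{i,1}<X_{j,1}$ and $X_{i,2}>X_{j,2}$, and define
\begin{equation}
\hat\gamma_n:=\min\Big\{\frac1{n^2}\sum_{i\prec j}(x_i+y_j-1)_+\ :\ x,y\in[0,1]^n,\ \ \frac1n\sum_{i=1}^n(x_i+y_i-1)=\alpha\Big\}.
\label{lp}
\end{equation}
This is a linear program of size $O(n^2)$.

\begin{thm}
\label{thm:lp}
Assume Condition~\ref{cond:tp}, and let $|k-n\alpha|\le1$ with $\alpha\in(0,1)$. With $A$ and $t$ as in Theorem~\ref{thm:band}, set $\zeta(\U):=\{t-U_1^A-U_2^A+2C(U_1^A,U_2^A|A)\}_+$. Then both $\hat\tau_n^+(k)$ and $1-4\hat\gamma_n/\alpha^2$ are equal to
$$
\tau^+(\alpha)+\frac4\alpha(P_n-P)\zeta+o_P(n^{-1/2}).
$$
They are asymptotically normal, with asymptotic variance $16\,\mathrm{Var}\,\zeta(\U)/\alpha^2>0$.
\end{thm}

The proof is in Section~\ref{pf:lp}. Subsampling the linear program thus gives confidence intervals for $\tau^+(\alpha)$ in polynomial time.

\subsection{Rare events}

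Stress scenarios have small probabilities. In this regime, total positivity can be dropped. For a density $c$ that is continuous on $[0,1]^2$, let
$$
J:=\sup\int_0^1\sqrt{c\big(x(t),y(t)\big)\,x'(t)\,y'(t)}\,dt\ \in(0,\infty),
$$
where the supremum is over nondecreasing absolutely continuous maps $x,y:[0,1]\to[0,1]$. Under independence, $J=1$.

\begin{thm}
\label{thm:rare}
Assume that $P$ has a continuous density on $[0,1]^2$. If $k/\sqrt n\to\infty$ and $k/n\to0$, then
$$
\frac nk\{1-\hat\tau_n^+(k)\}\longrightarrow\frac2{3J^2}\quad\text{in probability.}
$$
Moreover, $\{1-\tau^+(\alpha)\}/\alpha\to2/(3J^2)$ as $\alpha\to0$.
\end{thm}

The proof is in Section~\ref{pf:rare}. The scale $\sqrt n$ cannot be lowered. For smooth positive densities, Deuschel and Zeitouni~\cite{DZ} proved that the largest subsample without a discordant pair has size $\{2J+o_P(1)\}\sqrt n$, and below this size $\hat\tau_n^+(k)=1$. Replacing $X_2$ by $-X_2$ gives the corresponding results for the smallest conditional Kendall's tau.

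\section{Conclusion}

Root-$n$ inference for conditional dependence measures survives an unrestricted optimization of the conditioning events, with no smoothness assumption on the copula. Three questions are not settled here. Our criteria exclude nonsmooth weights $\psi$, such as that of Blomqvist's beta. For rare events, we have the first-order term but not the fluctuations. Finally, when $\Z$ does not determine $\X$, $V(P)$ is only an upper bound for the best population partition of the $\Z$-space, and estimating the latter requires some regularization.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:range}}
\label{pf:range}

We use the following minimax theorem~\cite{Fan}. If $\mathcal K$ is compact and convex, $\Ec$ is convex, and $b:\mathcal K\times\Ec\to\Rb$ is affine in each argument and continuous in the first, then $\max_{\mathcal K}\inf_{\Ec}b=\inf_{\Ec}\max_{\mathcal K}b$.

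\medskip
A law on $\Sb$ with second margin $Q$ can be written $\nu(\{j\}\times d\uu)=w_j(\uu)Q(d\uu)$, with $w_j\ge0$ and $\sum_jw_j=1$. These vectors $w$ form a weakly compact convex subset of $L^2(Q)^m$, in which $\Pi(Q)$ is closed and convex. Indicators of boxes are totally bounded in $L^2(Q)$, so weak convergence implies convergence for $\|\cdot\|$. Hence $\Pi(Q)$ is also compact for $\|\cdot\|$, and every criterion attains its maximum on it.

\medskip
For $\phi\in\Fc_M$, let $\sigma_Q(\phi):=\max_{\nu\in\Pi(Q)}\nu\phi$. Introducing multipliers for the constraints $Qw_j=\alpha_j$, the minimax theorem gives
\begin{equation}
\sigma_Q(\phi)=\min_{\bla\in\Lambda}\{Q\phi^{\bla}+\langle\bal,\bla\rangle\}.
\label{dual}
\end{equation}
The infimum is at first over $\Rb^m$. Adding a constant to all $\lambda_j$ changes nothing, so we may take $\min_j\lambda_j=0$. Lowering any $\lambda_j>2M$ to $2M$ then leaves $\phi^{\bla}$ unchanged, which justifies the restriction to $\Lambda$. In particular, $|\sigma_Q-\sigma_{Q'}|\le\Delta(Q,Q')$ on $\Fc_M$.

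\medskip
Let $\nu\in\Pi(Q)$ and let $\Ec\subset\Fc_M$ be convex. The minimax theorem gives
$$
\max_{\nu'\in\Pi(Q')}\inf_{\phi\in\Ec}(\nu'-\nu)\phi=\inf_{\phi\in\Ec}\{\sigma_{Q'}(\phi)-\nu\phi\}.
$$
Since $\nu\phi\le\sigma_Q(\phi)$, there is a single $\nu'\in\Pi(Q')$ such that
\begin{equation}
\inf_{\phi\in\Ec}(\nu'-\nu)\phi\ \ge\ \inf_{\Ec}(\sigma_{Q'}-\sigma_Q)\ \ge\ -\Delta(Q,Q').
\label{transfer}
\end{equation}
Take $\Ec=\Fc_M$, which contains $\pm\Rc$. Then $\|\nu'-\nu\|\le\Delta(Q,Q')$, and (a) follows by symmetry.

\medskip
Boxes form a VC class. By~\cite[Theorem 2.6.9]{VW}, the $L^2(Q)$-entropy of $\{\phi(j,\cdot):\phi\in\Fc_M\}$ at scale $\eps$ is $O(\eps^{-v})$ for some $v<2$, uniformly in $Q$. A maximum is Lipschitz in its arguments, so the same holds for $\Gc$. This class is uniformly bounded, and suprema over it reduce to countable ones by using rational boxes and coefficients. Statement (b) follows from the uniform entropy theorems~\cite[Theorems 2.5.2 and 2.14.1]{VW}.

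\medskip
For (c), apply (a) with $\alpha_1=k/n$. The cdf $\hat F$ of any subsample of size $k$ is within $\delta:=n\Delta_n/k$ of a conditional cdf $F$ with $p_A=k/n$, and the same holds for their margins. The copula of $F$ is $1$-Lipschitz in each coordinate. The two copulas thus differ by at most $(p+1)\delta$ on the grid $\{0,1/k,\dots,1\}^p$, and by at most $p/k$ more elsewhere.

Conversely, (a) approximates a conditional law by a fractional subsample, with weights $w_i\in[0,1]$ of sum $k$. To replace it by a true subsample at no cost in the bound, we read (c) with fractional subsamples included, the copula of such a subsample being any copula of its cdf. The same Lipschitz argument then applies: two copulas of cdfs at distance $\delta$ differ by at most $(p+1)\delta$ on the product of the marginal ranges, and these ranges have gaps of at most $1/k$. If only true subsamples are allowed, this converse direction has an additional error $O(k^{-1/2})$, which does not affect the rate $\sqrt n/k$. Indeed, keep observation $i$ independently with probability $w_i$. By symmetrization and the VC property, the expected largest discrepancy over boxes is $O(\sqrt k)$. Choose an outcome with this discrepancy, and add or remove $O(\sqrt k)$ points to restore the size $k$. \hfill$\Box$

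\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

If $\nu$ maximizes $\Phi$ on the convex set $\Pi(Q)$, then~\eqref{grad} gives the first-order condition
\begin{equation}
\nu\phi_\nu=\sigma_Q(\phi_\nu).
\label{foc}
\end{equation}

\noindent\emph{Step 1: the multipliers.} Let $\nu\in\Mc$, and let $\bla$ attain the minimum in~\eqref{dual} for $(P,\phi_\nu)$. By~\eqref{foc}, the nonnegative function $\phi_\nu^{\bla}(\uu)-\phi_\nu(j,\uu)+\lambda_j$ has zero $\nu$-integral, so it vanishes $\nu$-a.e. If $\bla'$ is another minimizer, then $(\phi_\nu^{\bla}-\phi_\nu^{\bla'})(\uu)=\lambda_j'-\lambda_j$ for $\nu$-almost every $(j,\uu)$. The left side is continuous and takes finitely many values on the support of $P$. Under Condition~\ref{cond:conn}, it is constant there. Every label has positive probability, so $\bla-\bla'$ is a constant vector, which is zero by the definition of $\Lambda$. This is the usual argument for the uniqueness of transport potentials.

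\medskip
\noindent\emph{Step 2: a global bound.} Let $\nu$ be optimal for $Q$, and write $\Delta:=\Delta(Q,Q')$. Take $\nu'$ from~\eqref{transfer} with $\Ec=\Fc_M$. By~\eqref{grad}, $\Phi(\nu')-\Phi(\nu)=(\nu'-\nu)\bar\phi\ge-\Delta$. By symmetry,
\begin{equation}
|V(Q)-V(Q')|\le\Delta(Q,Q').
\label{lip}
\end{equation}
We may therefore regard $V$ as a function on a subset of $\ell^\infty(\Gc)$.

\medskip
\noindent\emph{Step 3: a local bound.} Let $\nu$ again be optimal for $Q$, and let $\eps\in(0,1]$ satisfy $2L\Delta\le\eps^2$. Now take $\nu'$ from~\eqref{transfer} with
$$
\Ec=\Ec(\nu,\eps):=\{\phi\in\Fc_M:\|\phi-\phi_\nu\|_\infty\le\eps\}.
$$
This set contains $\phi_\nu\pm\eps f$ for every $f\in\Rc$. Hence
$$
(\nu'-\nu)\phi_\nu-\eps\|\nu'-\nu\|\ge-\Delta.
$$
On the other hand, \eqref{foc} gives $(\nu'-\nu)\phi_\nu\le\sigma_{Q'}(\phi_\nu)-\sigma_Q(\phi_\nu)\le\Delta$. Thus $\|\nu'-\nu\|\le2\Delta/\eps$, and $\|\bar\phi-\phi_\nu\|_\infty\le2L\Delta/\eps\le\eps$. So the averaged gradient $\bar\phi$ itself belongs to $\Ec(\nu,\eps)$, and~\eqref{transfer} yields
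\begin{equation}
V(Q')-V(Q)\ \ge\ (\nu'-\nu)\bar\phi\ \ge\ \inf_{\Ec(\nu,\eps)}(\sigma_{Q'}-\sigma_Q).
\label{local}
\end{equation}

\noindent\emph{Step 4: the derivative.} Let $t_n\downarrow0$, and let $Q_n$ be probability measures such that $H_n:=(Q_n-P)/t_n\to H$ in $\ell^\infty(\Gc)$, where $H$ is continuous for the sup-norm on $\Gc$. We claim that
\begin{equation}
\{V(Q_n)-V(P)\}/t_n\longrightarrow\sup_{\nu\in\Mc}H(g_\nu).
\label{deriv}
\end{equation}
First, let $\nu\in\Mc$ and let $\phi_n\in\Fc_M$ tend to $\phi_\nu$ uniformly. Let $\bla_n$ and $\bla_n'$ attain the minimum in~\eqref{dual} for $(P,\phi_n)$ and $(Q_n,\phi_n)$. Both objective functions converge uniformly on the compact set $\Lambda$ to that of $(P,\phi_\nu)$. By Step 1, both minimizers tend to $\bla(\nu)$. Since
$$
H_n(\phi_n^{\bla_n'})\le(\sigma_{Q_n}-\sigma_P)(\phi_n)/t_n\le H_n(\phi_n^{\bla_n}),
$$
we obtain
\begin{equation}
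(\sigma_{Q_n}-\sigma_P)(\phi_n)/t_n\longrightarrow H(g_\nu).
\label{danskin}
\end{equation}
Choose $\eps_n\to0$ with $\eps_n^2\ge2L\Delta(Q_n,P)$ and $\eps_n>0$. By~\eqref{local} with $(Q,Q')=(P,Q_n)$ and~\eqref{danskin}, the lower limit in~\eqref{deriv} is at least $H(g_\nu)$, for every $\nu\in\Mc$.

For the upper limit, pass to a subsequence that attains it, and let $\nu_n$ be optimal for $Q_n$. By Theorem~\ref{thm:range}(a) and compactness, a further subsequence of $(\nu_n)$ converges to some $\nu\in\Pi(P)$. By~\eqref{lip}, $\nu\in\Mc$. Now~\eqref{local} with $(Q,Q')=(Q_n,P)$ gives
$$
V(Q_n)-V(P)\le\sup_{\Ec(\nu_n,\eps_n)}(\sigma_{Q_n}-\sigma_P).
$$
The sets $\Ec(\nu_n,\eps_n)$ shrink uniformly to $\phi_\nu$, so the right side is $t_n\{H(g_\nu)+o(1)\}$ by~\eqref{danskin}. This proves~\eqref{deriv}.

The paths of $\Bb$ are continuous for the $L^2(P)$ seminorm, hence for the sup-norm. Theorem~\ref{thm:range}(b) and the extended continuous mapping theorem~\cite[Theorem 1.11.1]{VW} now give (b) with $V(P_n)$ in place of $\hat V_n$.

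\medskip
\noindent\emph{Step 5: rounding.} In view of~\eqref{lip}, it remains to prove $\hat V_n=V(P_n)+O(1/n)$. Each admissible labeling is within $O(1/n)$ of $\Pi(P_n)$ in total variation, so $\hat V_n\le V(P_n)+O(1/n)$.

For the converse, we use pipage rounding~\cite{AS}. An optimal $\nu\in\Pi(P_n)$ is an $n\times m$ array of masses. Join observation $i$ to label $j$ when their mass is positive. If this bipartite graph has a cycle, the cycle has length at most $2m$. Add and subtract the same amount alternately along it, which preserves both margins. Choose the sign so that the increment $\delta$ satisfies $\delta\phi_\nu\ge0$, and stop when one mass vanishes. The total variation of $\delta$ is at most $2m/n$, so $\Phi$ decreases by at most $L(2m/n)^2$, by~\eqref{grad}. After at most $mn$ such steps the graph is a forest. It then has at most $n+m-1$ edges, so at most $m-1$ observations have more than one label. Assigning these observations and correcting the cell sizes costs $O(1/n)$. \hfill$\Box$

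\medskip
If the cell probabilities are left free, then $\Pi(Q)$ consists of all laws with second margin $Q$, and~\eqref{dual} holds with $\Lambda=\{\mathbf 0\}$. Inequality~\eqref{transfer} and Steps 2--4 apply unchanged. We call this the \emph{free version} of the theorem.

\subsection{Proof of Theorem~\ref{thm:band}}
\label{pf:band}

An event corresponds to $\mu=wP$, where $w(\uu)=\Pb(\Z\in A|\U=\uu)$. Set
$$
a(u,v):=\mu([0,u]\times[v,1]),\qquad b(u,v):=\mu([u,1]\times[0,v]),\qquad d:=a+b.
$$
These functions are Lipschitz, and $(a-b)(u,v)=\mu_1(u)-\mu_2(v)$, where $\mu_1,\mu_2$ are the marginal distribution functions of $\mu$. Thus~\eqref{caliper} means that $w$ is a.e.\ the indicator of $B:=\{|a-b|<\lambda\}$, with $\lambda=\alpha t$. We then call $B$ a \emph{band of level $\lambda$}.

Call $w$ \emph{stationary at level $\lambda$} if $w=1$ a.e.\ on $\{d<\lambda\}$ and $w=0$ a.e.\ on $\{d>\lambda\}$. The gradient of $\Gamma$ is $d$. By~\eqref{foc} and the Neyman--Pearson lemma, every minimizer of $\Gamma$ with given mass is stationary at some level.

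\medskip
\noindent\emph{Step 1: the ends of a section.} Suppose that $\lambda>0$ and $w=0$ a.e.\ outside $B$. For $v\in(0,1)$, the function $(a-b)(\cdot,v)$ is nondecreasing, nonpositive at $0$ and nonnegative at $1$. So the section of $B$ at height $v$ is an interval with ends $u_-(v)<u_+(v)$. If $u_+<1$, then $a-b=\lambda$ at $(u_+,v)$, and $a-b\ge\lambda$ on $[u_+,1]\times[0,v]$, so this rectangle has no mass. If $u_+=1$, it has no mass either. Together with the symmetric argument, this gives
\begin{equation}
\begin{aligned}
b(u_+,v)=0,&\quad a(u_+,v)\le\lambda,\ \text{ with equality if }u_+<1,\\
a(u_-,v)=0,&\quad b(u_-,v)\le\lambda,\ \text{ with equality if }u_->0.
\end{aligned}
\label{ends}
\end{equation}

\noindent\emph{Step 2: a stationary $w$ of positive mass is a band of the same level.} Let
$$
s^+(u,v):=\int_v^1(wc)(u,y)\,dy,\qquad s^-(u,v):=\int_0^v(wc)(u,y)\,dy.
$$
Then $\partial_ud=s^+-s^-$ and $\partial_v(s^+-s^-)=-2wc$ a.e. An absolutely continuous function has zero derivative a.e.\ on each of its level sets. Using this twice, we get $w=0$ a.e.\ on $\{d=\lambda\}$. We may therefore take $w=\1(d<\lambda)$ everywhere. In particular, $\lambda>0$ and Step 1 applies.

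Fix $v\in(0,1)$ and omit it from $s^\pm$. Suppose that $d(u,v)=d(u',v)$ with $0<u<u'<1$. The function $d(u',\cdot)-d(u,\cdot)$ is nonincreasing and vanishes at $v$. Hence $w(u',y)\ge w(u,y)$ for $y\ge v$, and the reverse holds for $y\le v$. With $\kappa:=c(u',v)/c(u,v)$, Condition~\ref{cond:tp} gives $c(u',y)\ge\kappa c(u,y)$ for $y\ge v$, and the reverse for $y\le v$. Therefore
\begin{equation}
s^+(u')\ge\kappa s^+(u),\qquad s^-(u')\le\kappa s^-(u).
\label{cross}
\end{equation}
It follows that $d(\cdot,v)$ is quasi-convex. Otherwise, there would be an interval of levels that it crosses upwards at some $u$ and downwards at some $u'>u$. For almost every level, all preimages are points where the derivative exists, equals $s^+-s^-$ and is nonzero, by Sard's lemma for Lipschitz functions of one variable. This gives $(s^+-s^-)(u)>0>(s^+-s^-)(u')$, which contradicts~\eqref{cross}. By~\eqref{ends}, we conclude that $d\le\lambda$ on $B$.

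It remains to exclude $d(u_1,v)=\lambda$ with $u_-<u_1<u_+$. By quasi-convexity, $d(\cdot,v)=\lambda$ would hold on $[u_-,u_1]$ or on $[u_1,u_+]$. The map $(u,v)\mapsto(1-u,1-v)$ exchanges the two cases, so consider the second. We have $b(u_1,v)>0=b(u_+,v)$ and $a(u_+,v)=\lambda$. Hence some $u\in(u_1,u_+)$ satisfies $0<s^-(u)=s^+(u)<\infty$. For almost every $u'\in(u,u_+)$, we also have $s^-(u')=s^+(u')$, which forces equality in~\eqref{cross}. Thus $w=1$ a.e.\ on $(u,u_+)\times E$, where $E:=\{y\in(0,v):w(u,y)=1\}$ is open and nonempty. For $y\in E$, continuity gives $d(u_+,y)\le\lambda$. But
$$
a(u_+,y)\ge a(u_+,v)+\mu\big((u,u_+)\times(y,v)\big)>\lambda,
$$
a contradiction. So $w=\1_B$ a.e.

\medskip
\noindent\emph{Step 3: a convex problem.} For almost every $v$, $G_v(u):=\int_0^uc(x,v)\,dx$ is an increasing homeomorphism of $[0,1]$. For $v<y$, the map $T_{v,y}:=G_y\circ G_v^{-1}$ is convex, because its derivative is the ratio $c(\cdot,y)/c(\cdot,v)$ evaluated at $G_v^{-1}$. Extend it by zero to negative arguments, and set
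$$
\Theta_{v,y}(s,t):=\int_0^\infty\{T_{v,y}(s-r)-t\}_+\,dr,\qquad s,t\in[0,1].
$$
The integrand is convex in $(s,t)$, so $\Theta_{v,y}$ is convex. Its partial derivatives are $\{T_{v,y}(s)-t\}_+$ and $-\{s-T_{v,y}^{-1}(t)\}_+$. For measurable $f=(f_+,f_-):(0,1)\to[0,1]^2$, define
$$
\Lc_\lambda(f):=\iint_{v<y}\Theta_{v,y}\big(f_+(v),f_-(y)\big)\,dv\,dy-\lambda\int_0^1(f_+-f_-).
$$

Represent a band $B$, of any level, by $f_\pm(v):=G_v(u_\pm(v))$. Then $\int(f_+-f_-)=P(B)$. The double integral is the $P\otimes P$-measure of the pairs $(x,y),(u,v)$ such that $v<y$ and $u_-(y)<x<u<u_+(v)$. The functions $u_\pm$ are nondecreasing, so these are exactly the discordant pairs of $B$. Hence $\Lc_\lambda(f)=\Gamma(\1_BP)-\lambda P(B)$. In the same way,
$$
\int_v^1\partial_s\Theta_{v,y}\,dy=a(u_+(v),v),\qquad
\int_0^y\partial_t\Theta_{v,y}\,dv=-b(u_-(y),y),
$$
where the derivatives are taken at $(f_+(v),f_-(y))$. If $B$ has level $\lambda$, convexity and~\eqref{ends} give, for every $\tilde f$,
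\begin{equation}
\Lc_\lambda(\tilde f)-\Lc_\lambda(f)\ge\int(\tilde f_+-f_+)\{a(u_+,\cdot)-\lambda\}+\int(\tilde f_--f_-)\{\lambda-b(u_-,\cdot)\}\ge0.
\label{kkt}
\end{equation}

\noindent\emph{Step 4: the case of equality.} Suppose that $\tilde f$ represents a band of level $\tilde\lambda$ and that $\Lc_\lambda(\tilde f)=\Lc_\lambda(f)$. For almost all $v<y$, $\Theta_{v,y}$ is then affine on the segment from $(f_+(v),f_-(y))$ to $(\tilde f_+(v),\tilde f_-(y))$. Since $B$ is open, every height has an open interval $N$ around it such that $\{u\}\times N\subset B$ for some $u\in(0,1)$. For $v<y$ in $N$, we have $T_{v,y}(f_+(v))>f_-(y)$. Near such a point, $\Theta_{v,y}$ is strictly convex in each variable separately. Therefore
$$
\1\{f_+(v)=\tilde f_+(v)\}=\1\{f_-(y)=\tilde f_-(y)\}\quad\text{for almost all }v<y\text{ in }N.
$$
By Fubini's theorem, both indicators are a.e.\ equal to one constant on $N$, and hence on $(0,1)$. Since $a(\cdot,v)\le1-v$, we have $f_+(v)=\tilde f_+(v)=1$ for $v>1-\min(\lambda,\tilde\lambda)$. So the constant is one, and the two bands coincide.

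\medskip
\noindent\emph{Step 5: conclusion.} For $\beta\in(0,1)$, a minimizer of mass $\beta$ exists and is a band $B_\beta$. Let $B$ be any band of mass $\alpha$ and level $\lambda$. By~\eqref{kkt} and Step 4,
$$
\gamma(\beta)\ge\Gamma(\1_BP)+\lambda(\beta-\alpha),
$$
with equality only if $B_\beta=B$ a.e. Taking $\beta=\alpha$ proves uniqueness and the characterization~\eqref{caliper}. Taking $\beta\ne\alpha$ shows that $\gamma$ is strictly convex and that $\lambda$ is a subgradient at $\alpha$. Since $\alpha<1$, \eqref{ends} identifies $\lambda=\lambda(\alpha)$ as the $\mu$-essential supremum of $|a-b|$.

Finally, stationarity is equivalent to $P\{(\lambda-d)w\}=P(\lambda-d)_+$. This identity is preserved when the levels converge and the functions $w$ converge weakly, because the functions $d$ then converge uniformly. By compactness, Step 2 and uniqueness, $\lambda(\cdot)$ is continuous. So $\gamma$ is continuously differentiable, with $\gamma'=\lambda$. \hfill$\Box$

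\subsection{Proof of Theorem~\ref{thm:lp}}
\label{pf:lp}

Let $d$ and $\lambda$ belong to the optimal band $B_\alpha$, and put $g:=(\lambda-d)_+=\alpha\zeta$. Apply Theorem~\ref{thm:main} to $\Phi(\nu)=-\Gamma(\nu(\{1\}\times\cdot))$. The maximizer is unique, and its gradient is $-d$ on the first label and $0$ on the second. By Step 1 of Section~\ref{pf:main}, the maximizer is stationary at level $\lambda_2-\lambda_1$, so this level is $\lambda$. Thus $g_\nu-g$ is constant, which gives the expansion of $\hat\tau_n^+(k)$. The variance is positive because $P(g>0)=\alpha\in(0,1)$. It remains to prove
\begin{equation}
\hat\gamma_n=\gamma(\alpha)-(P_n-P)g+o_P(n^{-1/2}).
\label{lpexp}
\end{equation}

For the lower bound, we use threshold rounding~\cite{Lovasz}. Let $(x,y)$ be feasible in~\eqref{lp}, let $\theta$ be uniform on $[0,1]$, and set $S_\theta:=\{i:1-y_i\le\theta<x_i\}$. This set contains $i$ with probability at least $x_i+y_i-1$, and contains both $i$ and $j$ with probability at most $(x_i+y_j-1)_+$. Averaging over $\theta$ gives
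$$
\hat\gamma_n-\lambda\alpha\ \ge\ \min_S\Big\{\frac{e(S)}{n^2}-\lambda\frac{|S|}n\Big\}\ \ge\ -\max_{\mu\le P_n}\{\lambda|\mu|-\Gamma(\mu)\}.
$$
By Theorem~\ref{thm:band}, $\lambda|\mu|-\Gamma(\mu)$ has the unique maximizer $\1_{B_\alpha}P$ among all $\mu\le P$. By the free version of Theorem~\ref{thm:main}, the last maximum is $\lambda\alpha-\gamma(\alpha)+(P_n-P)g+o_P(n^{-1/2})$.

\medskip
For the upper bound, associate with a band $B_\beta$ the vectors $x_i:=\1\{(a-b)(\U_i)>-\lambda(\beta)\}$ and $y_i:=\1\{(a-b)(\U_i)<\lambda(\beta)\}$, where $a,b$ are those of $B_\beta$. The constraint function in~\eqref{lp} takes the value $P_nB_\beta$, and the objective takes the value $\Gamma(\1_{B_\beta}P_n)$. Fix a small $\eta>0$. With probability tending to one, a convex combination of the vectors for $\alpha$ and for one of $\beta=\alpha\pm\eta$ is feasible. By convexity of the objective and the law of large numbers,
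$$
\hat\gamma_n\le\Gamma(\1_{B_\alpha}P_n)+(\alpha-P_nB_\alpha)\Big\{\frac{\gamma(\beta)-\gamma(\alpha)}{\beta-\alpha}+o_P(1)\Big\}.
$$
Hoeffding's decomposition gives $\Gamma(\1_{B_\alpha}P_n)=\gamma(\alpha)+(P_n-P)(d\1_{B_\alpha})+o_P(n^{-1/2})$. As $\eta\to0$, both difference quotients tend to $\lambda$. Since $(\lambda-d)\1_{B_\alpha}=g$ a.e., \eqref{lpexp} follows. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:rare}}
\label{pf:rare}

\noindent\emph{Step 1: uniform densities.} Let $c=1$, and let $\mu$ be the optimal measure of mass $\alpha$. Then $\mu_1'(u)$ is the length of the vertical section of the band at $u$. Hence
$$
\alpha^2\le\int_0^1\mu_1'(u)^2du=\iint\mu_1'(u)\,\1\{|\mu_1(u)-\mu_2(v)|<\lambda\}\,du\,dv\le2\lambda=2\gamma'(\alpha).
$$
Thus $\gamma(\alpha)\ge\alpha^3/6$. By scaling, a measure $\mu$ carried by a rectangle $R$, with density at most $\rho$, satisfies $6\rho|R|\,\Gamma(\mu)\ge|\mu|^3$. Maximizing over the mass, we get
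\begin{equation}
\lambda|\mu|-\Gamma(\mu)\le\tfrac13(2\lambda)^{3/2}\sqrt{\rho|R|}\qquad\text{for every }\lambda>0.
\label{unif}
\end{equation}

\noindent\emph{Step 2: a construction.} Return to a general $c$, and let $\omega$ be the modulus of continuity of $\sqrt c$ for the sup-distance. A \emph{chain} is a finite sequence of rectangles $R_j\subset[0,1]^2$, each above and to the right of the previous one. The Cauchy--Schwarz inequality, and a path through the diagonals of the rectangles, give
\begin{equation}
\sum_j\sqrt{|R_j|}\le1,\qquad \Sigma:=\sum_j\sqrt{m_j}\le J,\quad\text{where }m_j:=|R_j|\min_{R_j}c.
\label{chain}
\end{equation}
Conversely, cut any path into pieces that span rectangles with sides at most $\delta$. By the Cauchy--Schwarz inequality, its integral is at most $\Sigma+\omega(\delta)$. So there are chains with $\Sigma$ arbitrarily close to $J$.

Take such a chain and drop the rectangles with $m_j=0$. In $R_j$, put the density $\min_{R_j}c$ on the affine image of the strip $\{|u-v|<h_j/2\}\subset[0,1]^2$, with $h_j:=t/\sqrt{m_j}$ and $t$ small. This piece has mass $m_j(h_j-h_j^2/4)$. Its contribution to $\Gamma$ is at most $m_j^2\int_0^{h_j}(r^2/2)\,dr=m_j^2h_j^3/6$, and different pieces are concordant. The total mass is therefore $t\Sigma+O(t^2)$, and $\Gamma\le t^3\Sigma/6$. It follows that
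\begin{equation}
\limsup_{\alpha\to0}\gamma(\alpha)/\alpha^3\le1/(6J^2).
\label{upper}
\end{equation}

\noindent\emph{Step 3: errors along paths.} Put $\ell:=k^2/(2J^2n)$, so that $\ell\to\infty$ and $\ell/n\to0$. Let $W:=\max_S\{\ell|S|-e(S)\}$, over subsamples of any size. In this step and the next, we prove
\begin{equation}
W\le\tfrac13(2\ell)^{3/2}\sqrt n\,\{J+o_P(1)\}.
\label{W}
\end{equation}
Fix $\eps\in(0,1)$. Divide the square into $G^2$ equal cells $D$, where $G:=\lceil\eps\sqrt{n/\ell}\,\rceil\to\infty$, and set $\rho_D:=(1+\eps)\max_Dc+\eps$. The sample can be coupled with a Poisson process of intensity $n\rho_D$ on each cell $D$ that contains it with probability tending to one. Adding points can only increase $W$, so we work with this process. The number $N_D$ of points in $D$ has a mean between two positive multiples of $\ell$, uniformly in $D$. Define the independent variables
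$$
\xi_D:=\ell^{-2}\sup_{R,S}\Big\{\ell|S|-e(S)-\tfrac13(2\ell)^{3/2}\sqrt{n\rho_D|R|}\Big\}_+,
$$
where $R\subset D$ is a rectangle and $S$ is a set of points of the process in $R$.

Given $N_D=N\ge1$, the points in $D$ are i.i.d.\ uniform. By Theorem~\ref{thm:range}(a), the measure with mass $1/N$ at each point of $S$ is within $\Delta_N$, on all boxes, of a measure $\mu$ with density at most $G^2$. This remains true when $\mu$ is restricted to $R$. The masses then differ by at most $\Delta_N$, and the values of $\Gamma$ by at most $2\Delta_N$. Applying~\eqref{unif} with $\lambda=\ell/N$, we get
$$
\ell|S|-e(S)\le\tfrac13(2\ell)^{3/2}\sqrt{NG^2|R|}+(\ell N+2N^2)\Delta_N.
$$
Now $N_DG^2/(n\rho_D)\to1$ in probability, and Theorem~\ref{thm:range}(b) controls $\Delta_N$. Hence $\xi_D\to0$ in probability, uniformly in $D$. Also $\xi_D\le N_D/\ell$, whose exponential moments of any fixed order are uniformly bounded. So $\Eb e^{3\xi_D}\le2$ for all $D$ when $n$ is large.

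There are at most $4^G$ up-right paths of cells between the two extreme corners, each with fewer than $2G$ cells. By Markov's inequality, outside an event of probability at most $(16e^{-3})^G\to0$,
\begin{equation}
\sum_{D\in\pi}\xi_D\le G\quad\text{for every such path }\pi.
\label{paths}
\end{equation}

\noindent\emph{Step 4: cutting an optimal set.} Let $S$ attain $W$. Each of its points is discordant with at most $\ell$ others, since otherwise its removal would improve the objective. So the two ranks of a point within $S$ differ by at most $\ell$.

For each of the $2(G-1)$ interior grid lines, count the points of $S$ to its left if it is vertical, and below it if it is horizontal. These counts cut $\{1,\dots,|S|\}$ into consecutive intervals. Let $S_j$ be the set of points whose two ranks both lie in the $j$-th interval. Each cut separates the two ranks of at most $2\ell$ points, so at most $4G\ell$ points belong to no $S_j$.

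The smallest rectangles $R_j$ containing the nonempty sets $S_j$ form a chain. No grid line separates two points of one $S_j$, while some grid line separates any two different sets $S_j$. The $R_j$ therefore lie in distinct cells $D_j$ of one up-right path. By~\eqref{paths},
$$
W\le\sum_j\{\ell|S_j|-e(S_j)\}+4G\ell^2\le\tfrac13(2\ell)^{3/2}\sqrt n\sum_j\sqrt{\rho_{D_j}|R_j|}+5G\ell^2.
$$
By~\eqref{chain}, the last sum is at most $\sqrt{1+\eps}\,\{J+\omega(1/G)\}+\sqrt\eps$. Moreover, $G\ell^2\sim\eps\sqrt n\,\ell^{3/2}$. Since $\eps$ is arbitrary, \eqref{W} follows. Consequently,
\begin{equation}
e_n(k)\ge\ell k-W\ge\{1-o_P(1)\}\,\frac{k^3}{6J^2n}.
\label{lower}
\end{equation}

\noindent\emph{Step 5: conclusion.} Select the observations that fall in an optimal event of probability $\alpha_n:=(k+k^{2/3})/n$. On an event $\Omega_n$ of probability tending to one, at least $k$ are selected. The expected number of discordant pairs among them is at most $n^2\gamma(\alpha_n)$. Put $Y_n:=6J^2n\,e_n(k)\1_{\Omega_n}/k^3$. By~\eqref{upper} and~\eqref{lower},
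$$
\Eb Y_n\le6J^2n^3\gamma(\alpha_n)/k^3\le1+o(1),\qquad \Eb(1-Y_n)_+\to0.
$$
Hence $\Eb|Y_n-1|\to0$, which is the first claim. The same inequalities give $\gamma(\alpha_n)/\alpha_n^3\to1/(6J^2)$. With $k=\lfloor n^{3/4}\rfloor$ we have $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$. Since $\gamma$ is nondecreasing, this limit holds as $\alpha\to0$, which is the second claim. \hfill$\Box$

\end{document}
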